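# A Data-Rate Theorem for Channel State Feedback in Control over MIMO Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller acting through a zero-mean i.i.d. fading channel cannot stabilize an unstable plant in mean square without information about the channel. We determine how much it needs. The channel is real Gaussian MIMO and the controller observes the plant state. An encoder that does not see the state describes the current channel, with a codebook that may depend on past messages and shared randomness. Let $A_1,\dots,A_g$ be the cyclic components of the unstable part of the plant, largest first. If the actuator may apply a fixed linear combiner and there are at least $g$ transmit antennas, then for every stabilizable plant the infimum of the average feedback rates that give finite quadratic cost is exactly $\sum_j j\log_2|\det A_j|$ bits per slot. Without a combiner, $n$ decoupled unstable scalar modes, ordered by decreasing modulus, need exactly $\sum_i i\log_2|\lambda_i|$ when there are at least $n$ transmit antennas. For an arbitrary input matrix of rank $r$ on the unstable modes, and at least $r$ transmit antennas, a deterministic optimization gives the minimum rate to within a constant depending only on $r$. Both closed-form lower bounds persist, up to a logarithmic term and a constant that depend on the antenna numbers, for encoders with unlimited channel memory and a much weaker notion of stability.

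**Index Terms.** Data-rate theorem, MIMO fading channels, limited feedback, mean-square stabilization, cyclic decomposition.

## I. Introduction

In a wireless control loop, a remote controller sends its action to an actuator over a fading channel, so the plant has a random input matrix. Cai and Lau [1] studied this loop for i.i.d. Gaussian MIMO fading. They gave sufficient conditions for an optimal controller to exist and an online algorithm for computing it. Their controller needs the exact channel matrix in every slot, which the actuator estimates and feeds back. Exact feedback takes infinitely many bits. With no feedback, the control action has zero mean at the actuator and only adds noise. This paper finds the least amount of channel state information (CSI) that keeps the cost finite.

One line of work limits information about the *plant state*. The data-rate theorem [2], [3] shows that the critical rate is $\sum_i\log_2|\lambda_i|$, summed over the unstable eigenvalues. Rate-cost tradeoffs are developed in [4], [5]. These arguments track the controller's uncertainty about the state. They do not apply here, since our controller knows the state exactly.

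A second line treats *random actuation*. Elia [6] studied mean-square stabilization over fading channels with given statistics. Chen, Wang and Qiu [7] allowed static coding matrices around parallel subchannels, and obtained a majorization condition on the cyclic components of the plant. The closest work is the control capacity of Ranade and Sahai [8], which quantifies the value of given side information about a scalar actuation gain. Ramnarayan, Ranade and Sahai [9] computed the value of side information in particular vector examples. They also observed that mutual information need not bound this value in general. In communications, limited CSI feedback is evaluated by throughput, as in [10]. To our knowledge, the minimum CSI rate for stabilizing a general vector plant has not been determined.

Our contributions are as follows. The first three concern encoders that describe the current channel using past messages and shared randomness. Their achievability parts require the antenna numbers stated in the abstract.

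- **Reduction to a deterministic problem.** Actuation with precision matrix $\Gamma$ against a cost matrix $S$ requires $\frac12\log_2\det(I+\Gamma\otimes S)$ bits. Minimizing this price along a linear recursion gives the minimum rate of every stabilizable plant, to within a constant depending only on the input rank (Theorem 1).
- **Exact rate with a fixed combiner.** For every stabilizable plant the minimum rate is $\sum_j j\log_2|\det A_j|$ (Theorem 2). The converse uses a determinant on the space of symmetric solutions of $A^TY=YA$.
- **Exact rates without a combiner.** Decoupled scalar modes need $\sum_i i\log_2|\lambda_i|$. A group of $g$ identical single-input loops needs $g(g+1)/2$ times the rate of one loop (Theorem 3). The classical data-rate theorem gives the factor $g$ for state information.
- **Converse for arbitrary encoder memory.** Both formulas remain lower bounds to leading order when the encoder remembers all past channels and the state is only required to grow subexponentially in a logarithmic sense (Theorem 4).

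*Notation.* Logarithms are to base 2, except $\ln$. We write $|x|_P^2=x^TPx$ and $y^k=(y_0,\dots,y_k)$. Singular values $\sigma_i(\cdot)$ are in decreasing order. $\Pi_U$ is the orthogonal projector onto $U$. $D(\nu)$ is the relative entropy, in bits, of a law $\nu$ with respect to the standard Gaussian law on the same space.

## II. System Model

### A. Plant and Wireless Channel Model

**Assumption 1** *(Plant and Channel).* The state obeys
$$x_{k+1}=Ax_k+B(H_ku_k+v_k)+w_k,\qquad k\ge0. \tag{1}$$
The pair $(A,B)$ is real and stabilizable, and $A$ has spectral radius at least one. The matrices $H_k\in\mathbb R^{N_r\times N_t}$ and the vectors $v_k$ have i.i.d. $\mathcal N(0,1)$ entries. The $w_k$ are i.i.d. with zero mean and covariance $W\succ0$, and $\mathbb E|x_0|^2<\infty$. All these variables are independent.

This is the model of [1] with the channel accessible in every slot. We also consider an actuator that multiplies its received signal by a fixed *combiner* $G\in\mathbb R^{N_r\times N_r}$, chosen offline like the decoding matrix of [7]. This replaces $B$ by $BG$.

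### B. CSI Feedback Model

The encoder and the controller share a seed $\omega$, independent of the variables in Assumption 1. In slot $k$ the encoder sends a message $m_k$. The controller then chooses $u_k$ as any measurable function of $(x^k,m^k,\omega)$.

**Definition 1** *(Encoders).* An *adaptive encoder* draws $m_k$ from a distribution that depends on $(k,H_k,m^{k-1},\omega)$. An *encoder with channel memory* may also use $H^{k-1}$. Neither observes the state or the control signal.

Adaptive encoders include fixed, time-varying and backward-adaptive codebooks, as well as noisy analog feedback. The *bit rate* and the *information rate* are
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\,\mathrm{len}(m_k),\qquad \limsup_{K\to\infty}\frac1K\sum_{k<K}I_k,$$
where $I_k=I(H_k;m_k\mid H^{k-1},m^{k-1},\omega)$. For the bit rate, $m_k$ is a word of a binary prefix code that may depend on $(k,m^{k-1},\omega)$. A code with a single word has length zero. The bit rate is at least the information rate.

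### C. Minimum Feedback Rate Formulation

**Problem 1** *(Minimum CSI Rate).* Find the infimum $R^*(A,B)$ of the bit rate, and the infimum $R_I^*(A,B)$ of the information rate, over adaptive encoders and controllers such that
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\big[|x_k|^2+|u_k|^2+|H_ku_k|^2\big]<\infty. \tag{2}$$

Condition (2) says that the average cost of [1] is finite. Our lower bounds also cover the random access of [1], because the access pattern can be included in $\omega$ and imposed by setting $u_k=0$.

Only the modes of modulus at least one matter. In suitable coordinates they form a subsystem $(A_u,B_u)$ of dimension $n$. Put $r=\operatorname{rank}B_u$ and factor $B_u=B_0O$, where $O$ has $r$ orthonormal rows. Then $OH_k$ is standard Gaussian, and a message carries no more information about $OH_k$ than about $H_k$.

Our converses remain valid if the controller sees all past channels and noises, so observing the stable modes does not affect them. Our controllers are linear in the unstable state with bounded gains, so they keep the stable modes bounded in mean square. We therefore rename $(A_u,B_0,OH_k)$ as $(A,B,H_k)$. From now on,

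- $A\in\mathbb R^{n\times n}$ has eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|\ge1$;
- $B\in\mathbb R^{n\times r}$ has full column rank, and $(A,B)$ is controllable;
- $H_k\in\mathbb R^{r\times N_t}$.

## III. Reduction to a Deterministic Scheduling Problem

### A. The Price of Actuation Precision

Suppose the controller's posterior for $H$ has mean $\bar H$. Given $P\succ0$, put
$$S=B^TPB,\qquad M=\mathbb E[(H-\bar H)^TS(H-\bar H)],\qquad \Gamma=\bar HM^{-1}\bar H^T. \tag{3}$$
Since $\mathbb E|z+BHu|_P^2=|z+B\bar Hu|_P^2+u^TMu$, completing the square gives
$$\min_u\mathbb E|z+BHu|_P^2=z^T(P^{-1}+B\Gamma B^T)^{-1}z. \tag{4}$$
Thus the posterior matters only through the *precision* $\Gamma$. If $\gamma_j$ and $s_i$ are the eigenvalues of $\Gamma$ and $S$, define the *price*
$$\pi(\Gamma,S)=\tfrac12\log\det(I+\Gamma\otimes S)=\tfrac12\sum_{i,j}\log(1+s_i\gamma_j).$$

**Lemma 1** *(Information Needed for a Given Precision).* Let $H$ have law $\nu$ with $D(\nu)<\infty$. Then $M$ in (3) is finite and positive definite, and $D(\nu)\ge\pi(\Gamma,S)$.

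*Proof:* See Appendix A.

Every pair $(i,j)$ contributes, because an action aimed along one direction leaks into all the others.

### B. Characterization of the Minimum Rate

**Definition 2** *(Schedule).* A schedule of length $K$ is a sequence of $r\times r$ matrices $\Gamma_0,\dots,\Gamma_{K-1}\succeq0$. It determines
$$X_K=I,\qquad X_k=A^{-1}(X_{k+1}+B\Gamma_kB^T)A^{-T}, \tag{5}$$
together with $S_k=B^TX_{k+1}^{-1}B$ and the prices $\pi_k=\pi(\Gamma_k,S_k)$. It is *feasible* if $X_0\succ I$. Slot $k$ is *active* if $\Gamma_k\ne0$. Let $C(A,B)$ be the infimum of $K^{-1}\sum_k\pi_k$ over feasible schedules of all lengths.

Feasible schedules exist. By controllability there is $\gamma_0>0$ with
$$\gamma_0\sum_{i=1}^nA^{-i}BB^T(A^{-i})^T\succ I, \tag{6}$$
so $n$ slots with $\Gamma_k=\gamma_0I$ suffice.

**Lemma 2** *(Implementation of a Schedule).* There is a constant $c_r$, depending only on $r$, with the following property. If $N_t\ge r$, then every feasible schedule of length $K$ with $K_a$ active slots gives
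$$R^*(A,B)\le\frac1K\Big(\sum_k\pi_k+c_rK_a\Big).$$

*Proof:* See Appendix B.

**Theorem 1** *(Minimum Rate of an Arbitrary Plant).* Under Assumption 1:

- (a) For every $N_t$, $C(A,B)\le R_I^*(A,B)\le R^*(A,B)$.
- (b) If $N_t\ge r$, then $R^*(A,B)\le C(A,B)+c_r$.
- (c) $R_I^*(A,B)\to C(A,B)$ as $N_t\to\infty$.

*Proof:* See Appendix C.

The overhead in Lemma 2 is paid only in active slots. It therefore vanishes for schedules that act in rare bursts, which makes exact results possible.

## IV. Closed-Form Data-Rate Theorems

### A. A Potential for the Scheduling Problem

Let $\mathcal Y$ be a linear space of symmetric $n\times n$ matrices on which $Y\mapsto YB$ is injective. For $X\succ0$, the quadratic form
$$q_X(Y)=\operatorname{Tr}(B^TYXYB)$$
is positive definite on $\mathcal Y$. Let $\Phi(X)$ be the logarithm of its determinant in a Frobenius-orthonormal basis of $\mathcal Y$.

**Lemma 3** *(Potential Inequality).* $\Phi$ is nondecreasing in the semidefinite order, and for all $X\succ0$ and $\Gamma\succeq0$,
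$$\Phi(X+B\Gamma B^T)-\Phi(X)\le2\pi(\Gamma,B^TX^{-1}B).$$

*Proof:* See Appendix D.

Two choices of $\mathcal Y$ give the two exact converses below.

### B. Exact Rate with a Fixed Combiner

We use Wonham's cyclic decomposition [11, Ch. 1], also stated in [7, Lemmas 1 and 2]. There are coordinates in which $A=\operatorname{diag}(A_1,\dots,A_g)$, each $A_j$ is cyclic with characteristic polynomial $\alpha_j$, and $\alpha_{j+1}$ divides $\alpha_j$. They can be chosen so that $g$ vectors in the range of $B$ form a block upper triangular matrix with diagonal blocks $b_j$, where each $(A_j,b_j)$ is controllable. In particular $g\le r$. The $\alpha_j$ depend only on $A$. Define
$$\mathcal H_{\rm cyc}(A)=\sum_{j=1}^g j\log|\det A_j|.$$

**Theorem 2** *(Data-Rate Theorem for CSI).* Under Assumption 1, $R_I^*(A,B)\ge\mathcal H_{\rm cyc}(A)$ for every $N_t$. If $N_t\ge g$, then
$$\inf_GR^*(A,BG)=\inf_GR_I^*(A,BG)=\mathcal H_{\rm cyc}(A).$$

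*Proof:* See Appendices D and E.

For cyclic $A$, the rate equals the classical value $\sum_i\log|\lambda_i|$, although no message carries information about the state's driving noise. The weight $j$ comes from interference. To correct the $j$-th component without disturbing the $j-1$ components already corrected, the transmit beam must satisfy $j$ linear equations in the channel. Transmit antennas beyond the first $g$ do not lower the rate.

### C. Exact Rates for a Given Input Matrix

**Theorem 3** *(No Combiner).* Under Assumption 1, let $N_t\ge r$.

- (a) For every plant,
$$\mathcal H_{\rm cyc}(A)\le R_I^*\le R^*\le\sum_{i=1}^n\min(i,r)\log|\lambda_i|.$$
- (b) If $r=n$, then $R_I^*\ge\sum_i i\log\sigma_i(B^{-1}AB)$. If in addition $B^{-1}AB$ is normal, then
$$R^*=R_I^*=\sum_{i=1}^n i\log|\lambda_i|.$$
- (c) If $B=\operatorname{diag}(b_1,\dots,b_g)$ in the coordinates of a cyclic decomposition, then $R^*=R_I^*=\mathcal H_{\rm cyc}(A)$.

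*Proof:* See Appendices D and E.

Part (b) includes diagonal $A$ and $B$. Part (c) includes every single-input plant and every group of identical single-input loops.

### D. Encoders with Channel Memory

An encoder that remembers past channels can infer where the state is likely to be large, and the controller may be nonlinear. This does not change the leading term of either formula.

**Theorem 4** *(Converse for Arbitrary Memory).* Under Assumption 1, suppose an encoder with channel memory and a controller achieve $\mathbb E\log(1+|x_k|)=o(k)$. Then the information rate is at least
$$\mathcal H-\min(n,N_t)\big[r\log(1+\mathcal H)+c_r'\big],$$
where $\mathcal H=\mathcal H_{\rm cyc}(A)$ and $c_r'$ depends only on $r$. If $r=n$, the same holds with $\mathcal H=\max\{0,\sum_i i\log\sigma_i(B^{-1}AB)\}$.

*Proof:* See Appendix F.

Some correction is necessary under this weak criterion. For standard normal $h$ and small $\epsilon\ne0$, we have $\mathbb E\log|1+\epsilon h|<0$. A slightly unstable scalar plant can therefore meet the criterion with no CSI, as in [8].

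## V. Examples

*The plant of [1].* The three-state plant simulated in [1] has one unstable eigenvalue, approximately $1.181$, and a $2\times3$ channel. When the channel is always accessible, Theorem 3 gives $R^*\approx0.24$ bit per slot.

*Distinct modes.* Let $A=\operatorname{diag}(8,4,2)$, $B=I$ and $N_t\ge3$. The minimum rate is $3+2\cdot2+3\cdot1=10$ bits per slot. A fixed combiner lowers it to $6$.

*Identical loops.* Ten identical single-input loops with $N_t\ge10$ need $55$ times the rate of one loop. No combiner lowers this.

*The gain from time variation.* For $A=aI_n$, $a>1$, and $B=I$, every feasible schedule of length one costs more than $n^2\log a$. The infimum over all schedules is $\frac12n(n+1)\log a$.

## VI. Conclusion

For adaptive encoders and enough transmit antennas, we found the exact average CSI rate needed for finite-cost control over Gaussian MIMO fading. The result covers every stabilizable plant when a fixed combiner is allowed, and the plants of Theorem 3(b) and (c) when it is not. For other input matrices, Theorem 1 gives a constant-gap variational formula, for which we have no closed form. The rates are infima approached by rare, precise bursts. We do not treat peak-rate constraints or the tradeoff between rate and cost.

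## Appendix

### A. Proof of Lemma 1

Finite relative entropy implies that $H$ has a density and finite second moments. A left rotation of $H$ preserves $D(\nu)$, so we may take $S=\operatorname{diag}(s_i)$. Let $C_i\succ0$ be the covariance of row $i$. Then $M=\sum_is_iC_i\succ0$.

Differential entropy is subadditive over the rows, and a Gaussian maximizes it for a given covariance. Hence
$$(2\ln2)D(\nu)\ge\|\bar H\|_F^2+\sum_i(\operatorname{Tr}C_i-N_t-\ln\det C_i).$$
Put $F=M^{-1/2}\bar H^T\bar HM^{-1/2}$. It has the same nonzero eigenvalues as $\Gamma$, and $\|\bar H\|_F^2=\operatorname{Tr}(FM)=\sum_is_i\operatorname{Tr}(FC_i)$. Therefore
$$(2\ln2)D(\nu)\ge\sum_i\big[\operatorname{Tr}((I+s_iF)C_i)-N_t-\ln\det C_i\big]\ge\sum_i\ln\det(I+s_iF).$$
The last step applies $t-1\ge\ln t$ to the eigenvalues of $(I+s_iF)C_i$, which are positive. The final sum equals $(2\ln2)\pi(\Gamma,S)$. ∎

### B. Proof of Lemma 2

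Use $r$ transmit antennas, so that $H$ is square and almost surely invertible. Repeat the schedule periodically, with fresh shared randomness in each slot. In inactive slots, send nothing and set $u_k=0$.

*Step 1: beams.* In an active slot write $\Gamma=\sum_j\gamma_je_je_j^T$, with orthonormal $e_j$ and $\gamma_j>0$. Define
$$\mathcal E_j=\{\zeta:\zeta^T(I+\gamma_jS)\zeta\le1\},\qquad \Delta_j=\det(I+\gamma_jS)^{1/2}.$$
For each $j$ the encoder describes a beam $\xi_j$ by rejection sampling, a device from channel simulation [12].

The seed supplies, independently for each $j$, i.i.d. candidates $\xi\in\mathbb R^r$ with density $p(\xi)=p_0(1+|\xi|)^{-r-1}$. On the set $H^{-1}(e_j+\mathcal E_j)$ this density is at least
$$p_*=p_0(1+2\|H^{-1}\|)^{-r-1}.$$
The encoder accepts a candidate in this set with probability $p_*/p(\xi)$ and rejects all others. It sends the index $J$ of the first accepted candidate $\xi_j$.

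Given $H$, the beam is uniform on the set. Thus $H\xi_j=e_j+\zeta_j$, where the $\zeta_j$ are independent and
$$\mathbb E\zeta_j=0,\qquad \mathbb E\,\zeta_j^TS\zeta_j\le1/\gamma_j. \tag{7}$$

*Step 2: code length.* The acceptance probability is $p_*\operatorname{vol}(\mathcal E_j)/|\det H|$. Hence $\mathbb E[J\mid H]=\Delta_j\chi(H)$, where
$$\chi(H)=c\,|\det H|\,(1+2\|H^{-1}\|)^{r+1}$$
and $c$ depends only on $r$. We have $\mathbb E\log(1+\chi(H))<\infty$, because $\|H^{-1}\|\le\|H\|^{r-1}/|\det H|$ and $\log|\det H|$ is integrable.

Let $b=\lceil\log\Delta_j\rceil$. Send $(J-1)\bmod2^b$ in $b$ bits. Send $i=1+\lfloor(J-1)/2^b\rfloor$ in the Elias gamma code, which is a prefix code of length at most $1+2\log i$. By Jensen's inequality given $H$, the expected total length is at most
$$\log\Delta_j+2+2\,\mathbb E\log(1+\chi(H)).$$
Since $\sum_j\log\Delta_j=\pi(\Gamma,S)$, the slot uses at most $\pi(\Gamma,S)+c_r$ bits on average.

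*Step 3: control law.* Put $P_k=X_k^{-1}$. The controller sends $u_k=\sum_jy_j\xi_j$, where $y$ minimizes
$$\Big|Ax_k+B\sum_jy_je_j\Big|^2_{P_{k+1}}+\sum_jy_j^2/\gamma_j.$$
The minimizer is linear in $x_k$, and the minimum is $|x_k|_{P_k}^2$ by (5). By (7), the displayed expression bounds $\mathbb E[|Ax_k+BH_ku_k|^2_{P_{k+1}}\mid x_k]$. So the closed-loop transition matrix $\Theta$ over one period satisfies
$$\mathbb E[\Theta^T\Theta]\preceq P_0\prec I. \tag{8}$$

To obtain bounded gains, replace $\xi_j$ by zero whenever $|\xi_j|>\tau$. Since $|H\xi_j|\le2$, bounded convergence preserves $\mathbb E[\Theta^T\Theta]\prec I$ for large $\tau$.

The matrix $\Theta$ is independent of the state at the start of its period. The additive noise accumulated over a period has a fixed finite second moment. Therefore
$$\|x_{(i+1)K}\|_{L^2}\le\vartheta\|x_{iK}\|_{L^2}+\text{const}$$
with $\vartheta<1$. The gains are bounded and $H_k$ is independent of $x_k$, so (2) follows. ∎

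### C. Proof of Theorem 1

Part (b) follows from Lemma 2.

*Part (a).* Take a scheme with finite information rate that satisfies (2). Then $\mathbb E|x_K|^2=O(K)$. Fix $K\ge2$ and condition on $\mu=(\omega,m^{K-1})$.

Given $\omega$, the joint law of the channels and messages is a product over $k$ of kernels for $(H_k,m_k)$ given $m^{k-1}$. Factor each kernel into a law for $m_k$ and a posterior $\nu_k$ for $H_k$. This shows that, given $\mu$, the $H_k$ are independent with laws $\nu_k$. They remain independent of $x_0$ and the additive noises. Also $\mathbb ED(\nu_k)\le I_k$.

Starting from $P_K=I$, define $\Gamma_k$ by (3) with $\nu_k$ and $P_{k+1}$, and define $P_k=X_k^{-1}$ by (5). Given $\mu$, the pair $(x_k,u_k)$ is independent of $(H_k,v_k,w_k)$. Hence (4) gives, for any controller,
$$\mathbb E[|x_{k+1}|^2_{P_{k+1}}\mid\mu]\ge\mathbb E[|x_k|_{P_k}^2\mid\mu]+\operatorname{Tr}(P_{k+1}W).$$
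With $\beta=\mathbb E[|x_K|^2\mid\mu]$, it follows that $\beta\ge\operatorname{Tr}(P_1W)$. Thus $X_1\succeq\lambda_{\min}(W)\beta^{-1}I$.

Place $n$ slots with $\Gamma=\gamma_0I$ before $\Gamma_1,\dots,\Gamma_{K-1}$. By (6), the resulting schedule is feasible. In the added slots $X\succeq c\beta^{-1}I$, so their total price is $O(1+\log(1+\beta))$, with constants depending only on the plant. Lemma 1 now gives
$$(K-1+n)\,C(A,B)\le\sum_{k=1}^{K-1}D(\nu_k)+O(1+\log(1+\beta)).$$
By Jensen's inequality the last term has expectation $O(\log K)$. Taking expectations, dividing by $K$ and letting $K\to\infty$ proves (a).

*Part (c).* Fix a feasible schedule. We replace Step 1 of Appendix B by antenna selection with a likelihood encoder [13]. For each beam $j$ of an active slot, put
$$C_j=(I+\gamma_jS)^{-1},\qquad t_j^2=\gamma_j\operatorname{Tr}(SC_j),\qquad \nu_j=\mathcal N(t_je_j,C_j).$$
Since $t_j^2+\operatorname{Tr}C_j=r$, we have $D(\nu_j)=\log\Delta_j$. If $h\sim\nu_j$, then $\zeta_j=h/t_j-e_j$ satisfies (7). The density $\Lambda$ of $\nu_j$ relative to the standard Gaussian is positive and bounded, because $C_j\prec I$.

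Give each beam its own $N=\lfloor N_t/r\rfloor$ columns $h_1,\dots,h_N$ of $H$. Select an index $J$ with probability proportional to $\Lambda(h_J)$. Let $\xi_j$ be the corresponding coordinate vector divided by $t_j$. Put $\rho=\Lambda(h_1)/\bar\Lambda$, where $\bar\Lambda=N^{-1}\sum_i\Lambda(h_i)$. By symmetry,
$$I(h_1,\dots,h_N;J)=\mathbb E[\rho\log\rho],\qquad \mathbb Ef(h_J)=\mathbb E[\rho f(h_1)].$$

As $N\to\infty$, $\rho\to\Lambda(h_1)$ almost surely. On $\{\bar\Lambda\ge1/2\}$, $\rho$ is uniformly bounded. The complement has exponentially small probability by Hoeffding's inequality, and always $\rho\le N$. So the information tends to $D(\nu_j)$, and the first two moments of $h_J$ tend to those of $\nu_j$.

Different beams are independent, so their informations add. The matrix $\mathbb E[\Theta^T\Theta]$ depends continuously on their first two moments. By (8), it is $\prec I$ for large $N$, and (2) follows as in Appendix B. Hence $\limsup_{N_t\to\infty}R_I^*\le K^{-1}\sum_k\pi_k$. Take the infimum over schedules and use (a). ∎

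### D. Proof of Lemma 3 and of the Lower Bounds in Theorems 2 and 3

*Lemma 3.* Monotonicity is immediate. Put $S=B^TX^{-1}B$. On all $r\times r$ matrices $Z$, define
$$a(Z)=\operatorname{Tr}(Z^TS^{-1}Z),\qquad b(Z)=\operatorname{Tr}(Z\Gamma Z^T).$$
The generalized eigenvalues of $b$ relative to $a$ are the products $s_i\gamma_j$.

For $Y\in\mathcal Y$, the matrix $\iota Y=B^TYB$ is symmetric. Also $X\succeq BS^{-1}B^T$, since $X^{-1/2}BS^{-1}B^TX^{-1/2}$ is an orthogonal projector. Therefore
$$q_{X+B\Gamma B^T}(Y)=q_X(Y)+b(\iota Y),\qquad q_X(Y)\ge a(\iota Y).$$

Suppose the $l$-th largest generalized eigenvalue of $b\circ\iota$ relative to $q_X$ is $\tau_l>0$. Then $b\circ\iota\ge\tau_lq_X$ on some $l$-dimensional subspace. The map $\iota$ is injective there, and $b\ge\tau_la$ on its image. By the min-max principle, $\tau_l$ is at most the $l$-th largest product $s_i\gamma_j$. The increment of $\Phi$ equals $\sum_l\log(1+\tau_l)$, which proves the lemma. ∎

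Now suppose that
$$\Phi(AXA^T)\ge\Phi(X)+2\mathcal H\quad\text{for all }X\succ0. \tag{9}$$
Then (5) and Lemma 3 give $\Phi(X_k)+2\mathcal H\le\Phi(X_{k+1})+2\pi_k$. A feasible schedule has $\Phi(X_0)\ge\Phi(X_K)$. Summing over $k$ gives $C(A,B)\ge\mathcal H$, and so $R_I^*\ge\mathcal H$ by Theorem 1(a). It remains to verify (9) in two cases.

*The bound $\mathcal H_{\rm cyc}$.* Take
$$\mathcal Y=\{Y=Y^T:A^TY=YA\}.$$
If $YB=0$, then $YA^iB=(A^T)^iYB=0$ for all $i$, so $Y=0$ by controllability. The map $\mathcal A:Y\mapsto YA$ preserves $\mathcal Y$, and $q_{AXA^T}(Y)=q_X(YA)$. Thus (9) holds with equality for $\mathcal H=\log|\det\mathcal A|$.

This determinant is invariant under similarity of $A$, so we compute it in cyclic coordinates. An element of $\mathcal Y$ is specified by blocks $Y_{ij}$, $i\le j$, with $A_i^TY_{ij}=Y_{ij}A_j$ and $Y_{ii}$ symmetric. A solution of this equation is determined by the row $c=b_i^TY_{ij}$ through
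$$(p(A_i)b_i)^TY_{ij}=c\,p(A_j)\quad\text{for all polynomials }p.$$
Every row $c$ occurs, because $p(A_i)b_i=0$ implies that $\alpha_i$, and hence $\alpha_j$, divides $p$. For $i=j$ symmetry is automatic [14], since $(A_i^kb_i)^TY_{ii}A_i^lb_i=cA_i^{k+l}b_i$.

On block $(i,j)$, the map $\mathcal A$ acts as $c\mapsto cA_j$. Hence
$$\det\mathcal A=\prod_{i\le j}\det A_j=\prod_j(\det A_j)^j.$$
This proves $R_I^*(A,B)\ge\mathcal H_{\rm cyc}(A)$. The bound also applies to every $BG$ for which $(A,BG)$ is controllable. For any other $G$, condition (2) cannot hold, since $W\succ0$.

*The bound in Theorem 3(b).* Change state coordinates so that $B=I$, and let $\mathcal Y$ consist of all symmetric matrices. If $X$ has eigenvalues $2^{y_i}$, then $q_X$ has eigenvalues $(2^{y_i}+2^{y_j})/2$ for $i\le j$. Up to a constant,
$$\Phi(X)=f(y):=\sum_{i\le j}\log(2^{y_i}+2^{y_j}).$$
The function $f$ is symmetric and convex, hence Schur-convex.

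Order $y$ increasingly and put $z_i=2\log\sigma_i(A)$. By the Gel'fand–Naimark theorem [15, Sec. III.4], the vector of log-eigenvalues of $AXA^T$ majorizes $y+z$. Therefore
$$\Phi(AXA^T)-\Phi(X)\ge f(y+z)-f(y)\ge\sum_{i\le j}\min(z_i,z_j)=2\sum_jj\log\sigma_j(A).$$
This is (9). For a normal matrix, $\sigma_i=|\lambda_i|$. ∎

### E. Proof of the Upper Bounds in Theorems 2 and 3

Let $\rho_1>\dots>\rho_q\ge1$ be the distinct eigenvalue moduli, and fix $\rho_{q+1}\in(0,1)$. For $1\le l\le q$, let $U_l$ be the invariant subspace belonging to the moduli below $\rho_l$, and let $d_l$ be its codimension. Put $U_0=\mathbb R^n$.

For a large integer $L$, put $t_l=\rho_l^{-2L}$, so that $t_1<\dots<t_{q+1}$. Write $X\gtrsim X'$ if $X\succeq L^{-c}X'$ for some constant $c$ and all large $L$.

We build a schedule in the order in which (5) is evaluated. Begin with $L$ inactive steps. Since $\|A^L|_{U_l}\|\le L^c\rho_{l+1}^L$, the resulting matrix satisfies
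$$X\gtrsim t_{l+1}\Pi_{U_l},\qquad 0\le l\le q. \tag{10}$$
The $U_l$ are invariant, so (10) persists through any bounded number of further steps.

Next perform phases $l=1,\dots,q$. Phase $l$ starts with $U=U_l$ and maintains
$$X\gtrsim t_lI+t_{l+1}\Pi_U. \tag{11}$$
While $U\ne\mathbb R^n$, take one of the following steps.

- If some unit vector $e$ has $Be\notin U$, use $\Gamma=t_{l+1}ee^T$ and replace $U$ by $A^{-1}(U+\mathbb RBe)$.
- Otherwise use $\Gamma=0$ and replace $U$ by $A^{-1}U$.

Both steps preserve (11). Controllability rules out $n$ consecutive steps of the second kind. The phase therefore ends after $d_l$ active steps, with $X\gtrsim t_{l+1}I$. Together with (10), this starts the next phase. The vectors $e$, the subspaces $U$ and the number of steps do not depend on $L$. After phase $q$ we have $X\gtrsim\rho_{q+1}^{-2L}I$, so the schedule is feasible for large $L$.

In an active step, (11) gives
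$$t_{l+1}B^TX^{-1}B\lesssim I+(t_{l+1}/t_l)\,B^T(I-\Pi_U)B.$$
Its price is thus at most
$$\kappa L\log(\rho_l/\rho_{l+1})+O(\log L),\qquad \kappa=\operatorname{rank}((I-\Pi_U)B).$$
Let $\kappa_l$ be the sum of $\kappa$ over the active steps of phase $l$. The schedule has length $L+O(1)$ and $O(1)$ active slots. Apply Lemma 2, let $L\to\infty$, and then let $\rho_{q+1}\uparrow1$. This gives
$$R^*\le\sum_{l=1}^q\kappa_l\log(\rho_l/\rho_{l+1}),\qquad\text{with }\rho_{q+1}=1. \tag{12}$$

*Theorem 3(a) and (b).* In each step $\kappa\le\min(r,\operatorname{codim}U)$, so $\kappa_l\le\sum_{i\le d_l}\min(i,r)$. Summation by parts in (12) gives $R^*\le\sum_i\min(i,r)\log|\lambda_i|$.

*Theorem 3(c).* Let $\mathcal X_j$ be the state space of $A_j$. In each step, take the largest $j$ with $\mathcal X_j\not\subset U$. Use input $j$ if $b_j\notin U$, and take an inactive step otherwise. Controllability of $(A_j,b_j)$ again bounds the number of consecutive inactive steps.

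The subspace $U$ remains the direct sum of its intersections with the $\mathcal X_i$, and it contains $\mathcal X_i$ for all $i>j$. Hence $\kappa\le j$. In phase $l$, input $j$ is used once for each eigenvalue of $A_j$ of modulus at least $\rho_l$. Summation by parts in (12) now gives $R^*\le\sum_jj\log|\det A_j|$.

*Theorem 2.* We use the scaling from [7]. Choose $G$ so that the nonzero columns of $BG$ are the $g$ vectors of Wonham's triangular form, with column $j$ multiplied by $\eta^j$. Multiply the state coordinates of $\mathcal X_i$ by $\eta^{-i}$. This leaves $A$ unchanged and multiplies input block $(i,j)$, $i\le j$, by $\eta^{j-i}$. The input matrix has rank $g$ and tends to $\operatorname{diag}(b_1,\dots,b_g)$ as $\eta\to0$.

Given $\varepsilon>0$, the preceding construction supplies a schedule for the limiting plant whose bound in Lemma 2 is below $\mathcal H_{\rm cyc}(A)+\varepsilon$. For this fixed schedule, $X_0$ and the prices are continuous in the input matrix. For small $\eta>0$ it therefore remains feasible, with the same strict bound. Lemma 2 applies because $N_t\ge g$. ∎

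### F. Proof of Theorem 4

We run several copies of the loop on the same channels and messages, and bound how quickly the volumes spanned by their differences can shrink. Below, $c$ denotes constants depending only on $r$.

*Step 1: a volume potential.* For a subspace $V\subset\mathbb R^r$, let $T_V$ have orthonormal rows and kernel $\sum_{i\ge0}A^iBV$. For invertible $Z\in\mathbb R^{n\times n}$, put
$$\phi_V(Z)=\tfrac12\log\det(T_VZZ^TT_V^T),\qquad \Psi(Z)=\sum_{j=0}^{r-1}\mathbb E\,\phi_{V_j}(Z).$$
Here the $V_j$ are independent uniformly distributed subspaces of dimension $j$, and an empty determinant equals one. The function $\Psi$ is invariant under right rotations of $Z$. It is bounded when $\|Z\|$ and $\|Z^{-1}\|$ are, and $\Psi(Z)\le nr\log(1+\|Z\|)$.

The kernel of $T_{V_j}$ is an invariant subspace generated by $j$ vectors. The restriction of $A$ to it has at most $j$ nontrivial invariant factors, which divide $\alpha_1,\dots,\alpha_j$ respectively. Since $\phi_{V_j}(AZ)-\phi_{V_j}(Z)$ is the log-determinant modulus of $A$ on the quotient, it is at least $\sum_{i>j}\log|\det A_i|$. The same tail sums occur in the converse of [7]. Summing over $j$ and using $g\le r$ gives
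$$\Psi(AZ)\ge\Psi(Z)+\mathcal H_{\rm cyc}(A). \tag{13}$$

*Step 2: changing one column.* Obtain $Z'$ by adding $\sigma Bh$ to one column of $Z$, where $\sigma$ is fixed and $h\in\mathbb R^r$ has law $\nu$ with $D(\nu)<\infty$. Then $Z'$ is almost surely invertible, since its determinant is a nonzero affine function of $h$. We claim that, for $0<s<1$,
$$s\,\mathbb E[\Psi(Z)-\Psi(Z')]^+\le D(\nu)+r\log\frac1{1-s}+c. \tag{14}$$

By the Cauchy–Binet formula, $2^{\phi_V(Z')}$ is the Euclidean norm of the vector of maximal minors of $T_VZ'$. This vector is affine in $h$ and is unchanged when an element of $V$ is added to $h$. Projecting it onto its direction at $h=0$ gives
$$2^{\phi_{V_j}(Z')-\phi_{V_j}(Z)}\ge|1+t_ja_j^Th|.$$
Here $t_j\ge0$ and the unit vector $a_j\perp V_j$ depend on $V_j$, but not on $h$ or the other subspaces. So $[\Psi(Z)-\Psi(Z')]^+$ is at most the average, over the subspaces, of
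$$F(h)=\sum_j\log\max\{1,|1+t_ja_j^Th|^{-1}\}.$$

Let $\delta=|\det(a_0,\dots,a_{r-1})|$. It is the product of the distances from $a_j$ to $E_j=\operatorname{span}(a_0,\dots,a_{j-1})$. Inductively, $\dim E_j=j$ almost surely. The $j$-th distance is at least $|\det(O_1^TO_2)|$, where $O_1$ and $O_2$ are orthonormal bases of $E_j^\perp$ and $V_j^\perp$. Since $V_j$ is independent of $E_j$, this quantity is distributed as the modulus of a fixed minor of a Haar orthogonal matrix. Its logarithm is integrable. Hence $\mathbb E\log(1/\delta)\le c$.

For any centered normal variable $y$, we have $\Pr(|1+y|\le\epsilon)\le2\epsilon$. This is trivial for $\epsilon\ge1/2$, and otherwise holds because the density of $y$ is at most one outside $(-1/2,1/2)$. It follows that
$$\mathbb E\max\{1,|1+y|^{-s}\}\le\frac2{1-s}.$$
If $h$ is standard Gaussian, the vector $y=(a_j^Th)_j$ has density at most $\delta^{-1}(2\pi)^{-r/2}e^{-|y|^2/(2r)}$, since $|y|^2\le r|h|^2$. Integrating one coordinate at a time gives
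$$\mathbb E_{\mathcal N}\,2^{sF}\le\delta^{-1}\Big(\frac{2\sqrt r}{1-s}\Big)^r.$$
The Donsker–Varadhan inequality states that $s\,\mathbb E_\nu F\le D(\nu)+\log\mathbb E_{\mathcal N}2^{sF}$. Averaging it over the subspaces proves (14).

*Step 3: one channel use.* Fix $U\in\mathbb R^{N_t\times n}$ and let $H\sim\nu$. Take a singular value decomposition $U=O_1\Sigma O_2^T$. Then
$$(Z+BHU)O_2=ZO_2+B(HO_1)\Sigma.$$
At most $d=\min(n,N_t)$ columns change, each by a multiple of $B$ times a different column of $HO_1$. Apply (14) to these columns in turn, conditioning on the earlier ones. Rotation preserves $D(\nu)$, and the chain rule for relative entropy gives
$$s\,\mathbb E[\Psi(Z)-\Psi(Z+BHU)]^+\le D(\nu)+d\Big(r\log\frac1{1-s}+c\Big). \tag{15}$$

*Step 4: copies of the loop.* Run $n+1$ copies with independent values $w_0^{(0)},\dots,w_0^{(n)}$ of the first plant noise, and with all other randomness in common. The messages agree across copies, because the encoder does not observe the loop. Let $Z_k$ and $U_k$ have columns $x_k^{(i)}-x_k^{(0)}$ and $u_k^{(i)}-u_k^{(0)}$ for $1\le i\le n$. For any controller,
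$$Z_{k+1}=AZ_k+BH_kU_k,\qquad k\ge1.$$

Since $W\succ0$, the law of $w_0$ is not supported on a hyperplane. So for some $\tau$, the event $\mathcal G=\{\|Z_1\|\le\tau,\ \|Z_1^{-1}\|\le\tau\}$ has positive probability. It is independent of the channels, the messages and the seed.

Condition on $x_0$, all additive noises, and $(\omega,H^{k-1},m^k)$. This fixes $Z_k$ and $U_k$. The conditional law $\nu_k$ of $H_k$ depends only on $(\omega,H^{k-1},m^k)$, so $\mathbb E[D(\nu_k)\mid\mathcal G]\le I_k$. We may assume that all $I_k$ are finite. With $\mathcal H=\mathcal H_{\rm cyc}(A)$, inequalities (13) and (15) give
$$\mathbb E[\Psi(Z_K)\mid\mathcal G]\ge(K-1)\mathcal H-\frac1s\sum_{k=1}^{K-1}\Big[I_k+d\Big(r\log\frac1{1-s}+c\Big)\Big]-O(1).$$
Each copy has the law of the original loop, so the left side is at most $o(K)$. The information rate is therefore at least
$$s\mathcal H-d\Big(r\log\frac1{1-s}+c\Big).$$
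For $\mathcal H>0$, take $s=\mathcal H/(1+\mathcal H)$, so that $s\mathcal H\ge\mathcal H-1$. The case $\mathcal H=0$ is trivial. This proves the first assertion.

*Step 5: the case $r=n$.* Take coordinates with $B=I$, and let $T_V$ have kernel $V$. The proof of (14) is unchanged, since it uses only $T_VBV=0$. Now
$$0\le\sum_{i\le n-j}\log\sigma_i(Z)-\mathbb E\,\phi_{V_j}(Z)\le c.$$
The left inequality follows from interlacing. For the right one, keep only the $n-j$ leading singular components of $Z$ and use the Haar-minor bound from Step 2.

On the exterior power of order $n-j$, the smallest singular value of $A$ is $\prod_{i>j}\sigma_i(A)$. Hence
$$\prod_{i\le n-j}\sigma_i(AZ)\ge\prod_{i>j}\sigma_i(A)\prod_{i\le n-j}\sigma_i(Z).$$
Taking logarithms and summing over $j$ gives $\Psi(AZ)\ge\Psi(Z)+\sum_ii\log\sigma_i(A)-c$. Using this in place of (13) proves the second assertion. ∎
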